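\documentclass[a4paper,journal,onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\begin{document}

\title{Nonlinear Decoding of Decimated Greedy Sigma-Delta Streams Beats the Classical Rate for Every Nonconstant Bandlimited Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless Sigma-Delta ($\sd$) quantization of bandlimited functions as the oversampling rate $\lambda$ grows. For the one-bit, greedy, first-order scheme, the white-noise model predicts an error of order $\lambda^{-3/2}$ after decimation, whereas the deterministic theory of decimation gives $\lambda^{-1}$. We prove that consistent, nonlinear decoding of the decimated stream has error $O(\lambda^{-3/2})$ for every nonconstant bandlimited function and every initial state, at every time at least $C\log\lambda$ from the ends of the record. The implied constant depends on the function and the time. No dither or randomness is used, and the decimated rate may be arbitrarily close to the Nyquist rate. For the greedy $r$-bit scheme of order $r$ the error is $O(\lambda^{-r-2^{-r}})$. We obtain the same exponent from the undecimated stream of stable one-bit schemes with transversal Lipschitz rules or rational Daubechies--DeVore rules. For the greedy schemes, we also show that no linear decoder improves the exponent $r$ uniformly over the initial states and translates of each nonconstant periodic input.
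\end{abstract}

\section{Introduction}

An oversampled analog-to-digital converter has two stages. A Sigma-Delta ($\sd$) modulator \cite{IY} turns the signal into a coarse stream at $\lambda$ times the Nyquist rate. A decimator then averages this stream and keeps a few values per Nyquist interval. The standard design goes back to Candy \cite{Candy}, who modeled the quantization error as white noise. In that model a modulator of order $r$ should be followed by $r+1$ moving averages, and the resulting error has size $\lambda^{-r-1/2}$.

The quantization error is in fact a deterministic function of the input. Daubechies and Saab \cite{DS} therefore analyzed decimation without the white-noise hypothesis. They showed that it preserves the classical error bound $\lambda^{-r}$ while lowering the bit-rate to $O(\log\lambda)$. This leaves open whether the decimated stream of a given signal carries the additional accuracy that the model promises.

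In this note we show that for the one-bit first-order scheme it does, for every nonconstant signal: the decimated stream determines the signal to within $O(\lambda^{-3/2})$ at each time away from the ends of the record. For the greedy scheme of order $r$ we obtain the exponent $r+2^{-r}$. This exceeds the classical exponent, although for $r\ge2$ it is smaller than Candy's. The same exponent holds for two classes of stable one-bit schemes of any order when the whole stream is available. The decoders are nonlinear, and we prove that linear ones cannot give the guarantee of our main theorem.

\subsection{Preliminaries}
Let $B_\pi$ be the set of real functions with $|f|\le1$ on $\R$ whose distributional Fourier transform is supported in $[-\pi,\pi]$. They extend to entire functions of exponential type at most $\pi$. We do not require $f\in L^2(\R)$.

We use three standard facts \cite{Levin} about an entire function $\psi\not\equiv0$ of type at most $\sigma$ that is bounded on $\R$:
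\begin{equation}\label{eq:facts}
\|\psi'\|_\infty\le\sigma\|\psi\|_\infty,\qquad
|\psi(z)|\le e^{\sigma|\operatorname{Im}z|}\|\psi\|_\infty,\qquad
\int_\R\frac{\big|\log|\psi(x)|\big|}{1+x^2}\,dx<\infty .
\end{equation}
Here $\|\cdot\|_\infty$ is the supremum on $\R$, and the first estimate is Bernstein's inequality. For nonconstant $f\in B_\pi$ put
\begin{equation}\label{eq:L}
\Lambda(x):=\log\frac{e\pi}{|f'(x)|}\ge1,\qquad
\LL_f(t):=\int_\R\frac{\Lambda(x)}{1+(x-t)^2}\,dx .
\end{equation}
By \eqref{eq:facts}, $\LL_f$ is finite and continuous. It measures, on a logarithmic scale, how flat $f$ is near $t$.

We write $(\Delta x)_n=x_n-x_{n-1}$, $(\Delta_dx)_n=x_n-x_{n-d}$, and $\nabla h(t)=h(t)-h(t-1/\lambda)$. The fractional part of $x$ is $\{x\}$. We set $\sinc z=(\sin z)/z$, $\sign(0)=1$, and
\[\theta:=2^{-r}.\]
The positive constants $c,C$ may change from line to line.

\subsection{$\sd$ quantization and prior work}
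The converter is switched on at an arbitrary time $t_0$ and samples at $t_n=t_0+n/\lambda$, $1\le n\le N_0$. We call $[t_0,t_{N_0}]$ the \emph{record}. Starting from an initial state $(u_0,\dots,u_{1-r})$, a scheme of order $r$ produces outputs $q_n$ and states $u_n$ with
\begin{equation}\label{eq:state}
(\Delta^ru)_n=f(t_n)-q_n .
\end{equation}
The \emph{greedy} scheme starts in $[-1,1)^r$ and takes for $q_n$ the unique odd integer that makes $u_n\in[-1,1)$. Then $|q_n|\le2^r-1$, so $r$ bits per sample suffice. For $r=1$ this is the usual one-bit rule $q_n=\sign(u_{n-1}+f(t_n))$. A one-bit scheme of general order has the form
\begin{equation}\label{eq:rule}
q_n=\sign\mu\big(f(t_n),u_{n-1},\dots,u_{n-r}\big).
\end{equation}
Daubechies and DeVore \cite{DD} proved that, for inputs bounded away from $\pm1$ and suitable $\gamma_i$, the nested rule
\begin{equation}\label{eq:DD}
q_n=\sign\Big((\Delta^{r-1}u)_{n-1}+\gamma_1\sign\big((\Delta^{r-2}u)_{n-1}+\dots+\gamma_{r-1}\sign(u_{n-1})\cdots\big)\Big)
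\end{equation}
is stable, meaning that $u$ stays bounded. Stability gives a linear reconstruction with error $O(\lambda^{-r})$.

The white-noise rate has been justified in averaged senses for constant and sinusoidal inputs; see \cite{GCW,HKB,GLV,GT}. For an arbitrary bandlimited input, the closest earlier result is that of G\"unt\"urk \cite{Gun}. He proved that linear filtering of the full first-order stream has error $O(\lambda^{-4/3+\varepsilon})$ at each $t$ with $f'(t)\neq0$. We know of no earlier bound with an exponent above $r$ for a prescribed time-varying input to a one-bit scheme of order $r\ge2$.

A decoder is \emph{consistent} if it returns a signal that would have produced the observed data. Such decoders were developed for the full stream by Hein and Zakhor \cite{HZ} and by Thao and Vetterli \cite{TV}. The experiments and statistical analysis in \cite{TV} point to a typical error of $\lambda^{-r-1}$. Iterations that pass an estimate through a replica of the modulator were tested in \cite{KGM}, and recently on decimated data with constant inputs in \cite{Lee}.

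Our proofs borrow several classical ideas. The comparison of block sums is a relative of Chow's theorem on threshold functions \cite{Chow}. We find samples near a threshold by iterating the argument of Bambah and Chowla \cite{BC} on sums of two squares. The sampling inequality is proved by Beurling's compactness method \cite{Beu}. The obstruction to linear decoding is the effect of flat points on lattice point counts found by Randol \cite{Ran}.

\section{Main results}
Let $M$ be a positive integer and let $(Sx)_n:=\frac1M\sum_{m=0}^{M-1}x_{n-m}$. The digital filter starts from rest, so we set $q_n=0$ for $n\le0$. Candy's decimator outputs
\[\tilde q_j:=(S^{r+1}q)_{jM},\qquad 1\le j\le N_0/M .\]
We call $\tilde q$ the \emph{decimated stream}. It has $\lambda':=\lambda/M$ entries per Nyquist interval, and each entry takes at most $(2M)^{r+1}$ values. For bounded $\lambda'$ the bit-rate is therefore $O(\log\lambda)$.

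\begin{theorem}\label{thm:main}
For each $r\ge1$ and $\lambda_0>1$ there is a constant $C=C(r,\lambda_0)$ with the following property. Let $f\in B_\pi$ be nonconstant, let $t\in\R$, and let $\lambda\ge\lambda_*(f,t,r,\lambda_0)$. Suppose that $\lambda'\ge\lambda_0$ and that the record contains $[t-C\log\lambda,\,t+C\log\lambda]$. Apply the greedy scheme of order $r$ to $f$ and to any $f^*\in B_\pi$, from arbitrary and possibly different initial states in $[-1,1)^r$. If the two decimated streams agree, then
\begin{equation}\label{eq:main}
|f(t)-f^*(t)|\le C\,\LL_f(t)\,\lambda^{-r-2^{-r}} .
\end{equation}
In particular, for the one-bit first-order scheme, $|f(t)-f^*(t)|\le C\LL_f(t)\lambda^{-3/2}$.

The threshold $\lambda_*$ is locally bounded in $t$. If $f$ is periodic, then $\lambda_*$ and $\LL_f(t)$ are bounded uniformly over all $t$ and all translates of $f$.
\end{theorem}

Thus every consistent decoder satisfies \eqref{eq:main}. It need not know the initial state, and $t$ may be a critical point of $f$.

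\begin{remark}
The theorem is false for $f=0$. With initial state $(\frac12,\dots,\frac12)$ we have $u_n=\pm\frac12$ for all $n$. Then $u_n+\frac14\cos(t_n-s)$ is a greedy state sequence with the same outputs. Its input is $\frac14\nabla^r\cos(\cdot-s)$, whose value at $t$ has order $\lambda^{-r}$ for a suitable $s$.
\end{remark}

\begin{remark}
The gain is in accuracy per sample. Candy's filter has one more stage than that of \cite{DS}, and we do not improve the exponent of \cite{DS} as a function of the bit-rate. Nor do we claim that $r+2^{-r}$ is optimal. For $r=1$ the exponent comes from Lemma~\ref{lem:gap}. Applied to $\sqrt{X-n^2}$, that lemma gives the bound $O(X^{1/4})$ of \cite{BC} for gaps between sums of two squares, so any improvement of the lemma would improve that bound.
\end{remark}

For signals that are nowhere too flat, the first-order rate is attained by an explicit algorithm. It works down to four times the Nyquist rate, the intermediate rate recommended in \cite{Candy}.

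\begin{theorem}\label{thm:fast}
Consider the greedy scheme with $r=1$ and $\lambda'\ge4$, on a record containing $[t-C\log^2\lambda,\,t+C\log^2\lambda]$. The algorithm of Section~\ref{sec:fast} computes a number $\tilde f(t)$ from the running sums of $\tilde q$ in $O(\lambda\log^4\lambda)$ operations on real numbers. If $f\in B_\pi$ is nonconstant, $\LL^*:=\sup_s\LL_f(s)<\infty$, and $\lambda\ge\lambda_*(\LL^*)$, then for every initial state
\[|f(t)-\tilde f(t)|\le C\LL^*\lambda^{-3/2}.\]
Here $C$ is an absolute constant.
\end{theorem}

We turn to one-bit schemes of higher order. We call a rule \eqref{eq:rule} \emph{admissible} if it has one of the following two forms.
\begin{itemize}
\item[(a)] The function $\mu$ is Lipschitz on bounded sets and is transversal to $\mathbf 1=(1,\dots,1)$. That is, for some $c>0$ we have $\mu(y,v+s\mathbf1)\ge\mu(y,v)+cs$ for all $y$, $v$ and $s\ge0$.
\item[(b)] The bit $q_n$ is a function of $\sign(u_{n-1})$ and of finitely many signs $\sign\big((\Delta^iu)_{n-1}-\gamma\big)$, with $1\le i<r$ and $\gamma$ rational.
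\end{itemize}
Class (a) contains every linear rule whose state coefficients have a positive sum. Class (b) contains \eqref{eq:DD} when the $\gamma_i$ are rational.

\begin{theorem}\label{thm:onebit}
Fix an admissible one-bit rule of order $r$, a bound $U$, a nonconstant $f\in B_\pi$, and $t\in\R$. There are $C$ and $\lambda_*$, depending only on these, such that the following holds whenever $\lambda\ge\lambda_*$ and the record contains $[t-C\log\lambda,\,t+C\log\lambda]$. If $f$ and $f^*\in B_\pi$ produce the same bits, from possibly different initial states, and both state sequences are bounded by $U$, then
\[|f(t)-f^*(t)|\le C\lambda^{-r-2^{-r}}.\]
\end{theorem}

The last result shows that no linear decoder has the guarantee of Theorem~\ref{thm:main}, even if it reads the full stream and is tailored to the translates of one signal.

\begin{theorem}\label{thm:linear}
For each $r\ge1$ and $\varepsilon>0$ there are a nonconstant periodic $f\in B_\pi$ and $c>0$ with the following property. For every sufficiently large $\lambda$, every record, every $t$, and all weights $w_n$, there are a shift $s$ and an initial state for which the greedy outputs $q_n$ of $f(\cdot-s)$ satisfy
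\[\Big|f(t-s)-\sum_nw_nq_n\Big|\ge c\lambda^{-r-\varepsilon}.\]
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
We will express $f-f^*$ as an $r$th difference of a bandlimited function $h$, find a point in each decimation block where $h$ is small, and apply a sampling inequality. Blocks on which $f$ is almost constant need separate treatment. Lemmas~\ref{lem:interp}--\ref{lem:block} are proved in the appendix. In this section constants depend only on $r$ and $\lambda_0$, and we may assume $\lambda_0\le2$.

\emph{Step 1: block sums.} Let $p_n=(q_n+1)/2$ for $n\ge1$ and $p_n=0$ for $n\le 0$. Let $Q$ be the integer sequence with $\Delta^rQ=p$ that vanishes for $n\le0$, and put $F_n:=Q_n+(u_n+1)/2$. This gives the familiar description of the greedy scheme (cf.\ \cite{HKB}):
\begin{equation}\label{eq:F}
Q_n=\lfloor F_n\rfloor,\qquad(\Delta^rF)_n=\tfrac12\big(1+f(t_n)\big)\qquad(n\ge1).
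\end{equation}
Define the blocks and their sums by
\[\mathcal B_j:=\{(j-1)M+1,\dots,jM\},\qquad y_j:=\sum_{n\in\mathcal B_j}Q_n .\]
Since $MS\Delta=\Delta_M$, we have $(\Delta^ry)_j=M^{r+1}(S^{r+1}p)_{jM}$. The right side is determined by $\tilde q_j$, and $y_j=0$ for $j\le0$. Hence the decimated stream determines every $y_j$. Marking the objects attached to $f^*$ by a star, we obtain
\begin{equation}\label{eq:sums}
\sum_{n\in\mathcal B_j}\lfloor F_n\rfloor=\sum_{n\in\mathcal B_j}\lfloor F^*_n\rfloor
\end{equation}
for each block in the record. This is all that we will use.

The identity \eqref{eq:sums} survives the merging of consecutive blocks, so we may assume $\lambda_0\le\lambda'<2\lambda_0$. The time intervals $I_j:=(t_{(j-1)M},t_{jM}]$, now defined for all $j\in\Z$, then have length $1/\lambda'\in(1/4,1)$. Let $J_j$ be the closed middle third of $I_j$. After a translation we may take $t=0$.

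By Lemma~\ref{lem:interp} there is a real entire function $h$ of type at most $\pi$ with
\begin{equation}\label{eq:h}
h(t_n)=F_n-F^*_n,\qquad \nabla^rh=\tfrac12(f-f^*),\qquad\|h^{(r)}\|_\infty\le C\lambda^r .
\end{equation}
By \eqref{eq:sums}, the mean of $h(t_n)$ over a block lies in $(-1,1)$. So each $I_j$ in the record has a point where $|h|\le1$. Interpolate $h$ at $r$ such points, taken from every second block near $0$. The Lagrange remainder formula and \eqref{eq:h} give
\begin{equation}\label{eq:apriori}
|h(x)|\le C\lambda^r(1+|x|)^r\qquad(x\in\R).
\end{equation}

\emph{Step 2: one small value in each block.} Put $\Lambda_j:=\min_{J_j}\Lambda$. Call $j$ \emph{flat} if $\Lambda_j>\frac1{10}\log\lambda$. We claim that if $I_j$ lies in the record and $j$ is not flat, then there is $s_j\in I_j$ such that
\begin{equation}\label{eq:node}
h(s_j)=0,\qquad\text{or}\qquad s_j\in J_j\ \text{ and }\ |h(s_j)|\le C\Lambda_j\lambda^{-\theta}.
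\end{equation}
Indeed, suppose that $h$ has no zero in $I_j$. If $h>0$ there, then $\lfloor F_n\rfloor\ge\lfloor F_n^*\rfloor$ for all $n\in\mathcal B_j$. By \eqref{eq:sums}, equality holds in every term, and so
\[0<h(t_n)=\{F_n\}-\{F_n^*\}\le\{F_n\}\qquad(n\in\mathcal B_j).\]
Lemma~\ref{lem:block} provides $t_n\in J_j$ with $\{F_n\}\le C\Lambda_j\lambda^{-\theta}$, and we take $s_j=t_n$. If $h<0$ on $I_j$, the same reasoning gives $|h(t_n)|\le1-\{F_n\}$, and we use the lemma on the other side of the integers. This proves the claim.

For all other $j$, let $s_j$ be the midpoint of $I_j$. For every $j$,
\begin{equation}\label{eq:Lj}
\frac{\Lambda_j}{1+s_j^2}\le C\int_{J_j}\frac{\Lambda(x)}{1+x^2}\,dx\le C\LL_f(0).
\end{equation}

\emph{Step 3: removing the flat and the distant blocks.} Set
\[\eta:=\frac{\pi(\lambda_0-1)}4<1,\qquad L:=\lceil(r+1)\log\lambda\rceil,\qquad T:=\frac{\pi L}{\eta}.\]
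We choose the constant in the theorem so that the record contains $[-T-1,T+1]$. Summing the first inequality of \eqref{eq:Lj} over the flat indices gives
\begin{equation}\label{eq:flat}
\log\lambda\sum_{j\text{ flat}}\frac1{1+s_j^2}\le C\int_{\Lambda>\frac1{10}\log\lambda}\frac{\Lambda(x)}{1+x^2}\,dx .
\end{equation}
The right side tends to $0$ as $\lambda\to\infty$, by dominated convergence. Let $\mathcal F$ be the set of flat $j$ with $|s_j|\le T$. For $\lambda\ge\lambda_*$ these all have $|s_j|\ge1$, and since $L/T^2$ is of order $1/\log\lambda$,
\begin{equation}\label{eq:V}
V:=\sum_{j\in\mathcal F}s_j^{-2}\le\frac{L}{10T^2},\qquad\text{whence}\qquad|\mathcal F|\le T^2V\le\frac L{10}.
\end{equation}
Consider the entire function of type $\eta$
\[m(z):=\sinc(\eta z/L)^L\prod_{j\in\mathcal F}\Big(1-\frac{z^2}{s_j^2}\Big).\]
For $|x|\le T$, the inequality $0\le\sinc y\le e^{-y^2/6}$ on $[-\pi,\pi]$ gives
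\[|m(x)|\le\exp\Big(-\frac{\eta^2x^2}{6L}+Vx^2\Big)\le1 .\]
For $|x|>T$, each factor of the product has modulus at most $(x/T)^2(1+T^2/s_j^2)$. Hence, by \eqref{eq:V},
\[|m(x)|\le\Big(\frac{T}{\pi|x|}\Big)^L\Big(\frac{|x|}T\Big)^{2|\mathcal F|}e^{T^2V}\le\big(e^{1/10}/\pi\big)^L\le e^{-L}\le\lambda^{-r-1}.\]
Finally, $|m|\ge c$ on the complex unit disc, because $V\le\frac12$ and $|\sinc z-1|\le|z|^2/5$ for $|z|\le1$.

\emph{Step 4: sampling.} Let
\[\psi(z):=h(z)\,m(z)\,\sinc\Big(\frac{\eta z}{r+2}\Big)^{r+2}.\]
By \eqref{eq:apriori}, $\psi$ is bounded on $\R$. Its type is at most $\pi+2\eta<\pi\lambda_0$. We estimate it at the points $s_j$. If $|s_j|>T$, then $|\psi(s_j)|\le C/\lambda$ by \eqref{eq:apriori} and Step 3. If $j\in\mathcal F$, then $\psi(s_j)=0$. In the remaining case, \eqref{eq:node} and \eqref{eq:Lj} give $|\psi(s_j)|\le C\LL_f(0)\lambda^{-\theta}$.

Each $s_j$ is a zero of $\psi$ or lies in $J_j$. Rescaling the $I_j$ to unit length, we may therefore apply Lemma~\ref{lem:sampling} with $\sigma=(\pi+2\eta)/\lambda_0$. It gives $\|\psi\|_\infty\le C\LL_f(0)\lambda^{-\theta}$. By \eqref{eq:facts} and the lower bounds on the other two factors of $\psi$, we get $|h|\le C\LL_f(0)\lambda^{-\theta}$ on the unit disc. Cauchy's estimate now yields
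\[|f(0)-f^*(0)|=2|\nabla^rh(0)|\le2\lambda^{-r}\max_{|x|\le1/2}|h^{(r)}(x)|\le C\LL_f(0)\lambda^{-r-\theta}.\]

The threshold $\lambda_*$ depends on $f$ and $t$ only through the integral in \eqref{eq:flat}, with $1+x^2$ replaced by $1+(x-t)^2$. This integral tends to $0$ uniformly for $t$ in a compact set. If $f$ is periodic, then the integral and $\LL_f$ are periodic in $t$, and translating $f$ amounts to changing $t$. This proves the last assertions. \qed

\section{Proof of Theorem \ref{thm:fast}}\label{sec:fast}
By Step 1 of Section~\ref{sec:main}, the running sums of $\tilde q$ give the block sums $y_j$. Merging blocks, we assume $4\le\lambda'<8$. Renumber the blocks and rescale time by $\lambda'$ so that the sample points $x_n$ of block $j$ satisfy $|x_n-j|\le\frac12$, and $t$ corresponds to a point $\xi\in[-1,1]$.

Lemma~\ref{lem:interp} and \eqref{eq:F} give an entire function $\mathsf F$ of type at most $\pi/4$ with
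\[\mathsf F(x_n)=F_n,\qquad f(t)=2\big(\mathsf F(\xi)-\mathsf F(\xi-1/M)\big)-1 .\]
Subtract the known integer $\lfloor y_0/M\rfloor$ from $F$ and $\mathsf F$, and $M$ times this integer from each $y_j$. Then $|\mathsf F(x)|\le C\lambda(1+|x|)$.

\emph{The kernel.} Put $\alpha=1.3$, $\beta=0.45$, $\eta=0.05$, $L=\lceil4\log\lambda\rceil$, $T=\pi L/\eta$, and
\[g(x):=\frac{\sin\alpha x}{\pi x}\,\sinc(\beta x)\,\sinc(\eta x/L)^L .\]
The integral $\int g(x)e^{-i\omega x}dx$ equals $1$ for $|\omega|\le0.8$ and $0$ for $|\omega|\ge1.8$. As $\pi/4<0.8$, Poisson summation gives $\mathsf F(x)=\sum_k\mathsf F(k)g(x-k)$. Also $|g(x)|\le\pi^{-L}(T/|x|)^L$ for $|x|\ge T$. So for large $\lambda$, $|j|=O(\log^2\lambda)$ and $|x-j|\le2$,
\begin{equation}\label{eq:trunc}
\Big|\mathsf F(x)-\sum_{|k-j|\le T+2}\mathsf F(k)g(x-k)\Big|\le\lambda^{-2}.
\end{equation}

Every $\varphi\in L^2$ with spectrum in $[-\pi,\pi]$ satisfies $\sum_k|\varphi(x-k)|^2=\|\varphi\|_2^2$. The first two factors of $g$ have $L^2$ norms $\sqrt{\alpha/\pi}$ and $\sqrt{\pi/\beta}$. Differentiation multiplies these norms by $\alpha/\sqrt3$ and $\beta/\sqrt3$. The third factor is bounded by $1$ and its derivative by $\eta$. The product rule and the Cauchy--Schwarz inequality give
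\begin{equation}\label{eq:gprime}
\sum_k|g'(x-k)|\le\Big(\frac{\alpha+\beta}{\sqrt3}+\eta\Big)\sqrt{\frac\alpha\beta}<1.82 .
\end{equation}

\emph{The algorithm.} Let $K=\lceil30\log\lambda\rceil$, and start with $z_k=0$ for $|k|\le(K+1)(T+2)$. In each round, compute for every $j$ for which the required $z_k$ are available
\[A_j(x):=\sum_{|k-j|\le T+2}z_kg(x-k),\qquad
c_j:=\min\Big\{v\in\R:\sum_{n\in\mathcal B_j}\lfloor A_j(x_n)+v\rfloor\ge y_j\Big\}.\]
Then replace these $z_j$ by $A_j(j)+c_j$ and discard the others. After $K$ rounds, form $A_0$ once more and return
\[\tilde f(t):=2\big(A_0(\xi)-A_0(\xi-1/M)\big)-1 .\]
The number $c_j$ is found by sorting the fractional parts $\{A_j(x_n)\}$. Each round treats $O(\log^2\lambda)$ blocks at a cost of $O(\lambda\log\lambda)$ each. This gives the stated operation count, where taking an integer part or evaluating $g$ counts as one operation.

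\emph{Convergence.} Let $E_j=\mathsf F-A_j$. For large $\lambda$, Lemma~\ref{lem:block} shows that every block contains an $n$ with $\{F_n\}\le\delta:=C\LL^*\lambda^{-1/2}$. We claim that
\begin{equation}\label{eq:cj}
\min_{n\in\mathcal B_j}E_j(x_n)-\delta\le c_j\le\max_{n\in\mathcal B_j}E_j(x_n).
\end{equation}
If $v$ is the maximum, then $A_j(x_n)+v\ge F_n$ throughout the block, which proves the upper bound. If $v$ is smaller than the left side, then $A_j(x_n)+v<F_n-\delta$ throughout. Each integer part is then at most $\lfloor F_n\rfloor$ and at least one is smaller, which proves the lower bound.

The new error at $j$ is $E_j(j)-c_j$. Let $e$ be the current maximum of $|\mathsf F(k)-z_k|$. By \eqref{eq:trunc} and \eqref{eq:gprime}, $|E_j(x_n)-E_j(j)|\le0.91e+2\lambda^{-2}$. So by \eqref{eq:cj}, one round replaces $e$ by at most $0.91e+2\lambda^{-2}+\delta$. Initially $e\le\lambda^2$, and $0.91^K\le\lambda^{-5/2}$. Hence $e\le C\delta$ at the end. Using \eqref{eq:trunc} and \eqref{eq:gprime} again, $|f(t)-\tilde f(t)|\le4e/M+4\lambda^{-2}\le C\LL^*\lambda^{-3/2}$. \qed

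\section{Proof of Theorem \ref{thm:onebit}}
The description \eqref{eq:F} is not available here. Instead we show that boundedness of the state forces the scheme to make different decisions at two almost identical states. Both runs must then be near the switching surface at the same moment.

Take $t=0$ and let $U$ be an integer. Until Step 4, constants depend only on the rule and on $U$. Put $H=u-u^*$ and $\nu=\lambda^{-\theta}$. Since the bits agree, $(\Delta^rH)_n=(f-f^*)(t_n)$. Let $h$ be the interpolant of $H$ from Lemma~\ref{lem:interp}. As $|H|\le2U$, it satisfies \eqref{eq:apriori}.

On a subinterval of the record of length $\lambda^{-1/4}$, expand $h$ in a Taylor polynomial of degree $4r-1$. Since $\|h^{(4r)}\|_\infty\le C\lambda^r$, the remainder is $O(1)$ and its derivative is $O(\lambda^{1/4})$. The polynomial is thus bounded at $4r$ evenly spread sample points, so its derivative is also $O(\lambda^{1/4})$. Therefore
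\begin{equation}\label{eq:slow}
|(\Delta H)_n|\le C\lambda^{-3/4},\qquad|f(t_n)-f^*(t_n)|\le C\lambda^{-3/4}\qquad(r\le n\le N_0).
\end{equation}

Let $J$ be an interval of length $1/(12r)$ in the record, at distance at least $1$ from its ends, and let $\epsilon=\max_J|f'|$. Steps 1--3 show that
\begin{equation}\label{eq:claim}
\epsilon^{2r}|h(s)|\le C\nu\qquad\text{for some }s\in J .
\end{equation}
We may assume $\epsilon^{2r}\ge C_1\nu$, with $C_1$ as large as we need, since otherwise any sample point will do.

\emph{Step 1: a slow drift.} Since $|f''|\le\pi^2$, we have $|f'|\ge\epsilon/2$ on an interval $J'\subset J$ of length $c\epsilon$. Steps 1 and 2 use only \eqref{eq:state}, so we suppose $f'>0$ on $J'$. In the other case we apply them to $(-f,-q,-u)$, which only reflects the intervals in Step 3.

The image under $f$ of the first half of $J'$ has length at least $c\epsilon^2$. It therefore contains both $a/b$ and $a/b+\lambda^{-1/2}$ for some integers $a$ and $1\le b\le C\epsilon^{-2}$. Note that $b^r\nu\le C/C_1$ is as small as we wish. Put $X_n:=u_n-\frac ab\binom nr$. Then
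\[(\Delta^rX)_n\equiv f(t_n)-a/b\pmod1 .\]

Let $R=2U+4$. Start at the first sample of $J'$ with $f(t_n)\ge a/b+\lambda^{-1/2}$. The next $R\sqrt\lambda$ samples lie in $J'$, and at all of these samples $\lambda^{-1/2}\le f(t_n)-a/b\le C\lambda^{-1/2}$. So $X$ has a ramp of order $r$ and slope $\lambda^{-1/2}$, in the sense of the appendix. Applying Lemma~\ref{lem:ramp} $r-1$ times gives an interval of integers $W=[m,m+R/\nu]$, contained in all the intermediate ramps, on which
\[\{(\Delta X)_n\}\ge\nu,\qquad\lambda^{-1/2}\le\{(\Delta^iX)_n\}\le C\nu\quad(1\le i\le r).\]
On $W$ define $G_n:=\{X_m\}+\sum_{k=m+1}^n\{(\Delta X)_k\}$. Then $G\equiv X\pmod 1$, and the differences of $G$ of orders $1,\dots,r$ are $O(\nu)$. They must therefore equal the fractional parts above. We conclude that
\begin{equation}\label{eq:G}
e_n:=u_n-G_n\in b^{-1}\Z,\qquad(\Delta G)_n\ge\nu,\qquad\lambda^{-1/2}\le(\Delta^iG)_n\le C\nu\quad(1\le i\le r)
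\end{equation}
whenever the indices involved lie in $W$.

\emph{Step 2: two close states with different outputs.} Let $P=((2U+3)b)^r$, so that $P\nu$ is small. For $m\le n\le m+r+P$ we have $0\le G_n\le2$, and $e_n$ takes at most $(2U+3)b$ values. Hence the vector $\mathbf e_n:=(e_{n-1},\dots,e_{n-r})$ repeats: $\mathbf e_{n_1}=\mathbf e_{n_1+p}$ for some $m+r\le n_1<n_1+p\le m+r+P$.

Suppose that $n\ge n_1$, $n+p\in W$, $\mathbf e_n=\mathbf e_{n+p}$ and $q_n=q_{n+p}$. By \eqref{eq:state},
\[e_{n+p}-e_n=f(t_{n+p})-f(t_n)-(\Delta^rG)_{n+p}+(\Delta^rG)_n .\]
The right side is $O(\nu)$, because $p/\lambda\le P\nu^2\le\nu$. The left side lies in $b^{-1}\Z$, and $b\nu$ is small. Thus both vanish and $\mathbf e_{n+1}=\mathbf e_{n+p+1}$.

If this continued to the end of $W$, then $e$ would have period $p$ from $n_1$ on. For the largest $k$ with $n_1+kp\in W$ we would get
\[u_{n_1+kp}-u_{n_1}=G_{n_1+kp}-G_{n_1}\ge kp\nu\ge R-1>2U,\]
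which is impossible. So there is $n\ge n_1$ with $n+p\in W$, $\mathbf e_n=\mathbf e_{n+p}$ and $q_n\ne q_{n+p}$.

\emph{Step 3: both runs are near a switch.} By \eqref{eq:G}, the arguments of the rule at times $n$ and $n+p$ differ by at most $\delta:=Cp\nu$ in each coordinate. By \eqref{eq:slow} the same holds for the starred run, which has the same bits. Note that $\delta\le C\epsilon^{-2r}\nu$.

In case (a), $\mu$ changes sign between these two arguments, in each run. So $|\mu|\le C\delta$ at time $n$ in both runs. By \eqref{eq:slow}, the arguments of the two runs at time $n$ differ by $(0,H_{n-1}\mathbf1)+O(\lambda^{-3/4})$. Transversality gives $|H_{n-1}|\le C\delta$.

In case (b), let $1\le i<r$. By \eqref{eq:G} and \eqref{eq:slow}, the values of $\Delta^iu$ and $\Delta^iu^*$ at $n-1$ and at $n+p-1$ all lie in the open interval $(e',e'+C\nu)$, where $e'=(\Delta^ie)_{n-1}\in b^{-1}\Z$. Here we used that $\lambda^{-1/2}$ exceeds $C\lambda^{-3/4}$. Each of the finitely many rational thresholds $\gamma$ either equals $e'$ or is at distance at least $c/b$ from it. So none lies in this interval. The change of bit must therefore come from a change of sign of the state itself, in both runs. Thus $|u_{n-1}|\le\delta$ and $|u^*_{n-1}|\le\delta$, and $|H_{n-1}|\le2\delta$.

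In both cases \eqref{eq:claim} holds with $s=t_{n-1}$.

\emph{Step 4: sampling.} Let $L=\lceil(r+1)\log\lambda\rceil$ and
\[\psi(z):=h(z)\,f'(z)^{2r}\sinc(z/L)^L\sinc(z)^r .\]
This function is bounded on $\R$ and has type at most $(2r+1)\pi+r+1<4r\pi$. Divide $\R$ into intervals of length $1/(4r)$. If one of them meets $[-\pi L,\pi L]$, then \eqref{eq:claim} gives a point of its middle third where $|\psi|\le C\nu$. On all the others, $|\psi|\le C\lambda^r\pi^{-L}\le C\nu$ by \eqref{eq:apriori}. Lemma~\ref{lem:sampling} gives $\|\psi\|_\infty\le C\nu$.

Choose $\rho\in[\frac12,1]$ so that $f'$ has no zero on the circle $|z|=\rho$. By \eqref{eq:facts}, $|h|\le C_f\nu$ on that circle. Cauchy's estimate gives $|f(0)-f^*(0)|=|\nabla^rh(0)|\le C_f\lambda^{-r-\theta}$. \qed

\section{Proof of Theorem \ref{thm:linear}}
Choose an integer $k>r$ with $r/(2k)\le\varepsilon$. Put $\omega=1/k$, $\phi(x)=\sin^{2k}(\omega x/2)$ and $f=\phi^{(r)}$. Then $f\in B_\pi$ has period $2\pi k$, and its Fourier coefficient at frequency $\omega$ is nonzero. Solving $\nabla^r\Phi=f$ one frequency at a time gives a real trigonometric polynomial of the same period,
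\begin{equation}\label{eq:Phi}
\Phi=\lambda^r\phi+\sum_{i=1}^rb_i\lambda^{r-i}\phi^{(i)}+O(1/\lambda).
\end{equation}
The $b_i$ are constants, and the expansion may be differentiated.

Suppose that the error in the theorem is at most $E$ for all shifts and initial states. Given $s$ and $\beta\in[0,2)$, choose the initial state with $u_n\equiv\Phi(t_n-s)+\beta\pmod2$ for $1-r\le n\le0$. Since all $q_n$ are odd, $u_n-\Phi(t_n-s)-\beta$ is for every $n$ an integer whose parity does not depend on $\beta$. So when $\beta$ is uniform in $[0,2)$, each $u_n$ is uniform in $[-1,1)$. It follows that
\[\frac12\int_0^2u_n\,d\beta=0,\qquad\frac12\int_0^2u_ne^{-2\pi i\beta}\,d\beta=\frac i{2\pi}\,e^{2\pi i\Phi(t_n-s)} .\]

Define $v_n$ by requiring $\sum v_nx_n=\sum w_n(\Delta^rx)_n$ for all sequences $x$. By \eqref{eq:state}, the error equals $f(t-s)-\sum w_nf(t_n-s)+\sum v_nu_n$. Averaging it against $1$ and against $e^{-2\pi i\beta}$ gives, for all $s$,
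\[\Big|f(t-s)-\sum w_nf(t_n-s)\Big|\le E,\qquad\Big|\sum v_ne^{2\pi i\Phi(t_n-s)}\Big|\le2\pi E .\]
Now integrate both expressions against $e^{i\omega s}$ over a period. We obtain
\[\Big|e^{i\omega t}-\sum w_ne^{i\omega t_n}\Big|\le CE,\qquad
|1-e^{-i\omega/\lambda}|^r\,\Big|\sum w_ne^{i\omega t_n}\Big|\,|\mathcal I|\le CE,\]
where $\mathcal I:=\int_{-\pi k}^{\pi k}e^{2\pi i\Phi(x)-i\omega x}dx$. Hence either $E\ge c$ or $E\ge c\lambda^{-r}|\mathcal I|$.

It remains to bound $\mathcal I$ from below. Put $\tau=\lambda^{-r/(2k)}$, so that $\lambda\tau\to\infty$, and fix $A\ge1$. We use \eqref{eq:Phi} and van der Corput's estimates \cite[Ch.~VIII]{Stein} on three regions. For $|y|\le A$, $\Phi(\tau y)\to(y/2k)^{2k}$ uniformly. On $A\tau\le|x|\le1$ we have $\Phi^{(j)}=(1+o(1))\lambda^r\phi^{(j)}$ for $j=1,2$. So $\Phi'$ is monotone on each side of $0$, with $|\Phi'|\ge cA^{2k-1}/\tau$, and this region contributes $O(\tau A^{1-2k})$. On the rest of the period, $\lambda^{-r}\Phi\to\phi$ with all derivatives, and $\phi$ has a single, nondegenerate critical point. This region contributes $O(\lambda^{-r/2})=o(\tau)$.

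Letting $\lambda\to\infty$ and then $A\to\infty$, we get
\[\mathcal I/\tau\longrightarrow\int_\R e^{2\pi i(y/2k)^{2k}}dy=4k\,(2\pi)^{-1/(2k)}\,\Gamma\Big(1+\frac1{2k}\Big)e^{i\pi/(4k)}\ne0 .\]
Thus $E\ge c\lambda^{-r-r/(2k)}\ge c\lambda^{-r-\varepsilon}$. \qed

\appendix

\begin{lemma}\label{lem:interp}
Let $\lambda\ge\pi$ and $\varphi/2\in B_\pi$, and let the real sequence $x$ satisfy $(\Delta^rx)_n=\varphi(t_n)$ for $1\le n\le N_0$. There is a real entire function $h$ of type at most $\pi$ such that $h(t_n)=x_n$ for $1-r\le n\le N_0$, $\nabla^rh=\varphi$, and $\|h^{(k)}\|_\infty\le2^{r+1}\pi^{k-r}\lambda^r$ for all $k\ge r$.
\end{lemma}
\begin{proof}
Let $\mathcal A\psi(t)=\lambda\int_{t-1/\lambda}^t\psi$, acting on the Banach space of bounded real functions of type at most $\pi$. Bernstein's inequality gives $\|\mathcal A-I\|\le\pi/(2\lambda)\le\frac12$, so $\|\mathcal A^{-1}\|\le2$. Let $h$ be an $r$-fold antiderivative of $\lambda^r\mathcal A^{-r}\varphi$. Then $\nabla^rh=\lambda^{-r}\mathcal A^rh^{(r)}=\varphi$, and the derivative bounds hold. Add a polynomial of degree less than $r$ so that $h(t_n)=x_n$ for $1-r\le n\le0$. The recursion gives equality for the remaining $n$.
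\end{proof}

\begin{lemma}\label{lem:sampling}
For each $\sigma<\pi$ there is $C_\sigma$ with the following property. Let $\psi$ be entire, of type at most $\sigma$, and bounded on $\R$. For each $j\in\Z$ let $s_j\in(j-1,j]$ be either a zero of $\psi$ or a point of $[j-\frac23,j-\frac13]$. Then $\|\psi\|_\infty\le C_\sigma\sup_j|\psi(s_j)|$.
\end{lemma}
\begin{proof}
Otherwise there are functions $\psi_k$ and corresponding points $s_j^k$ with $\|\psi_k\|_\infty=1$ and $\sup_j|\psi_k(s_j^k)|\to0$. After integer translations, $\max_{[0,1]}|\psi_k|\ge\frac12$. By \eqref{eq:facts} we may pass to a subsequence along which $\psi_k\to\psi$ locally uniformly and $s_j^k\to s_j\in[j-1,j]$ for every $j$. Then $|\psi(z)|\le e^{\sigma|\operatorname{Im}z|}$, $\psi(s_j)=0$, and $|\psi(x_0)|\ge\frac12$ for some $x_0\in[0,1]$.

If $s_j=s_{j+1}$, then for large $k$ the points $s_j^k$ and $s_{j+1}^k$ lie outside the middle thirds. They are therefore distinct zeros of $\psi_k$, and by Hurwitz's theorem $s_j$ is a multiple zero of $\psi$. So the number $n(\rho)$ of zeros of $\psi$ in $|z-x_0|\le\rho$, counted with multiplicity, is at least $2\rho-2$. Jensen's formula, however, gives
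\[\int_0^\rho\frac{n(s)}s\,ds\le\frac{2\sigma}\pi\rho+\log2 .\]
This is a contradiction for large $\rho$.
\end{proof}

Fix $R\ge4$. We say that a real sequence $x$ has a \emph{ramp} of order $s$, slope $\nu$ and constant $K\ge1$ on the interval of integers $W=[m_0,m_0+R/\nu]$ if
\[\nu\le\{(\Delta^sx)_m\}\le K\nu\qquad\text{for all }m\in W .\]

\begin{lemma}\label{lem:ramp}
Suppose that $x$ has a ramp of order $s\ge2$, slope $\nu$ and constant $K$ on $W$, and that $(R+2)K\sqrt\nu<1$. Then $x$ has a ramp of order $s-1$, slope $\sqrt\nu$ and constant $(R+2)K$ on a subinterval of $W$.
\end{lemma}
\begin{proof}
The increasing sequence $z_m=\{(\Delta^{s-1}x)_{m_0}\}+\sum_{i=m_0+1}^m\{(\Delta^sx)_i\}$ is congruent to $(\Delta^{s-1}x)_m$ modulo $1$. Let $m_1$ be the first index with $z_{m_1}\ge1+\sqrt\nu$. Since $\nu\le\frac14$, we have $m_1\le m_0+2/\nu$, and $[m_1,m_1+R/\sqrt\nu]\subset W$. On this interval
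\[\sqrt\nu\le z_m-1\le\sqrt\nu+K\nu+KR\sqrt\nu\le(R+2)K\sqrt\nu<1 .\qedhere\]
\end{proof}

\begin{lemma}\label{lem:gap}
Let the real numbers $F_0,\dots,F_N$ satisfy $\kappa\le\pm(\Delta^{r+1}F)_n\le2\kappa$ for $r<n\le N$, with a fixed sign, where $N^{-1/5}\le\kappa N\le1$. Then every arc of $\R/\Z$ of length $C_rN^{-\theta}$ contains some $F_n$.
\end{lemma}
\begin{proof}
We may assume that $N$ is large and the sign is positive. The hypothesis is unchanged when a constant is added to $F$. So it suffices to find $n$ with $\{F_n\}\le CN^{-\theta}$.

Let $d$ be the least power of $2$ with $d^r\kappa N\ge20$. Then $2\le d\le CN^{1/5}$ and $d^r\kappa N\le20\cdot2^r$. Put $G=\Delta_d^{r-1}F$. Each value of $\Delta^2G$ is a sum of $d^{r-1}$ values of $\Delta^{r+1}F$. Hence
\[20/N\le d(\Delta^2G)_n\le C/N\qquad(N/4\le n\le N).\]
On $[N/4,N/2]$ the sequence $d\Delta G$ increases by more than $4$, in steps of at most $C/N$. So there are an odd integer $a$ and an $n_0$ in this range with $0\le d(\Delta G)_{n_0}-a\le C/N$. The sequence $Z_n:=dG_n-an$ then satisfies
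\[20N^{-1/2}\le(\Delta Z)_n\le CN^{-1/2}\qquad(n_0+\sqrt N\le n\le n_0+4\sqrt N).\]
Consequently there are $n_1\in[n_0+\sqrt N,n_0+2\sqrt N]$ and an integer $k$ with $0\le Z_{n_1}-k\le CN^{-1/2}$.

As $a$ is coprime to $d$, we can choose $n_2\in[n_1,n_1+d)$ with $d\mid an_2+k$. Put $x_m:=F_{n_2+dm}$. Then
\[(\Delta^{r-1}x)_m=G_{n_2+dm}\equiv\frac{Z_{n_2+dm}-k}d\pmod1 .\]
Since $dN^{1/4}=o(\sqrt N)$, the bounds on $\Delta Z$ give
\[mN^{-1/2}\le\{(\Delta^{r-1}x)_m\}\le C(m+1)N^{-1/2}\qquad(0\le m\le6N^{1/4}).\]
For $r=1$, take $m=0$. For $r\ge2$, this shows that $x$ has a ramp of order $r-1$ and slope $N^{-1/4}$, with $R=4$ and $m_0=\lceil N^{1/4}\rceil$. Applying Lemma~\ref{lem:ramp} $r-2$ times gives a ramp of order $1$ and slope $N^{-\theta}$. Along it, $x_m$ travels more than once around $\R/\Z$ in steps of at most $CN^{-\theta}$, which yields the required $n$.
\end{proof}

\begin{lemma}\label{lem:block}
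Let $f\in B_\pi$ be nonconstant and let $F$ be as in \eqref{eq:F}. Let $J$ be a closed interval in the record, of length between $\frac1{24}$ and $\frac13$, with $\Lambda_J:=\min_J\Lambda\le\frac1{10}\log\lambda$. If $\lambda$ is large in terms of $r$, then every arc of $\R/\Z$ of length $C_r\Lambda_J\lambda^{-\theta}$ contains some $F_n$ with $t_n\in J$.
\end{lemma}
\begin{proof}
Let $\epsilon=\max_J|f'|=\pi e^{1-\Lambda_J}$, so that $\lambda^{-1/10}\le\epsilon\le\pi$. Let $\Pi$ be the Taylor polynomial of $f'$ of degree $k$ at the midpoint of $J$. By Bernstein's inequality, both $|f'-\Pi|$ and $|f''-\Pi'|$ are at most $\pi^{k+2}/k!$ on $J$. This is at most $\epsilon$ for $k=\lceil C\Lambda_J\rceil$. Markov's inequality, $\max_J|\Pi'|\le2k^2|J|^{-1}\max_J|\Pi|$, now gives $|f''|\le C\Lambda_J^2\epsilon$ on $J$.

Hence $\epsilon/2\le|f'|\le\epsilon$ on a subinterval of $J$ of length $c/\Lambda_J^2$. It contains $N+1$ samples, with $N$ comparable to $\lambda/\Lambda_J^2$. By \eqref{eq:F}, on these samples $\Delta^{r+1}F$ has constant sign and modulus in $[\kappa,2\kappa]$, where $\kappa=\epsilon/(4\lambda)$. For large $\lambda$ we have
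\[N^{-1/5}\le c\lambda^{-1/10}\Lambda_J^{-2}\le\kappa N\le1 .\]
Lemma~\ref{lem:gap} applies, and $N^{-\theta}\le C\Lambda_J^{2\theta}\lambda^{-\theta}\le C\Lambda_J\lambda^{-\theta}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{IY} H. Inose and Y. Yasuda, ``A unity bit coding method by negative feedback,'' \emph{Proc. IEEE}, vol. 51, pp. 1524--1535, 1963.
\bibitem{Candy} J. C. Candy, ``Decimation for sigma delta modulation,'' \emph{IEEE Trans. Commun.}, vol. 34, pp. 72--76, 1986.
\bibitem{DS} I. Daubechies and R. Saab, ``A deterministic analysis of decimation for sigma-delta quantization of bandlimited functions,'' \emph{IEEE Signal Process. Lett.}, vol. 22, 2015; arXiv:1506.00179.
\bibitem{Levin} B. Ya. Levin, \emph{Lectures on Entire Functions}. Amer. Math. Soc., 1996.
\bibitem{DD} I. Daubechies and R. DeVore, ``Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order,'' \emph{Ann. of Math.}, vol. 158, pp. 679--710, 2003.
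\bibitem{GCW} R. M. Gray, W. Chou, and P. W. Wong, ``Quantization noise in single-loop sigma-delta modulation with sinusoidal inputs,'' \emph{IEEE Trans. Commun.}, vol. 37, pp. 956--968, 1989.
\bibitem{HKB} N. He, F. Kuhlmann, and A. Buzo, ``Multiloop sigma-delta quantization,'' \emph{IEEE Trans. Inform. Theory}, vol. 38, pp. 1015--1028, 1992.
\bibitem{GLV} C. S. G\"unt\"urk, J. C. Lagarias, and V. A. Vaishampayan, ``On the robustness of single-loop sigma-delta modulation,'' \emph{IEEE Trans. Inform. Theory}, vol. 47, pp. 1735--1744, 2001.
\bibitem{GT} N. T. Thao and C. S. G\"unt\"urk, ``Ergodic dynamics in sigma-delta quantization: Tiling invariant sets and spectral analysis of error,'' arXiv:math/0308223, 2003.
\bibitem{Gun} C. S. G\"unt\"urk, ``Approximating a bandlimited function using very coarsely quantized data: Improved error estimates in sigma-delta modulation,'' \emph{J. Amer. Math. Soc.}, vol. 17, pp. 229--242, 2004.
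\bibitem{HZ} S. Hein and A. Zakhor, ``Reconstruction of oversampled band-limited signals from $\Sigma\Delta$ encoded binary sequences,'' \emph{IEEE Trans. Signal Process.}, vol. 42, pp. 799--811, 1994.
\bibitem{TV} N. T. Thao and M. Vetterli, ``Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates,'' \emph{IEEE Trans. Signal Process.}, vol. 42, pp. 519--531, 1994.
\bibitem{KGM} M. Kafashan, M. Ghorbani, and F. Marvasti, ``A sigma-delta analog to digital converter based on iterative algorithm,'' \emph{EURASIP J. Adv. Signal Process.}, vol. 2012, no. 149, 2012.
\bibitem{Lee} E. Lee, ``Model-based iterative decoding of incremental $\Delta\Sigma$ converters using a modulator replica,'' arXiv:2612.10448, 2026.
\bibitem{Chow} C. K. Chow, ``On the characterization of threshold functions,'' in \emph{Proc. Symp. Switching Circuit Theory and Logical Design}, 1961, pp. 34--38.
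\bibitem{BC} R. P. Bambah and S. Chowla, ``On numbers which can be expressed as a sum of two squares,'' \emph{Proc. Nat. Inst. Sci. India}, vol. 13, pp. 101--103, 1947.
\bibitem{Beu} A. Beurling, \emph{The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis}. Birkh\"auser, 1989.
\bibitem{Ran} B. Randol, ``A lattice-point problem,'' \emph{Trans. Amer. Math. Soc.}, vol. 121, pp. 257--268, 1966.
\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton Univ. Press, 1993.
\end{thebibliography}

\end{document}
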